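# Deadlock and round complexity of slice-based distributed predictive control for meshed electric networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed predictive controller can enforce line current limits by confining each voltage to the slice of the constraint set determined by its neighbours' last communicated voltages. We ask whether such updates can reach every admissible operating point while remaining admissible, and how many rounds they need. We assume an ideal grid connection, symmetric convex line limits and otherwise freely assignable voltages. For smooth, strictly convex limits, deadlock is impossible on all networks exactly when the norms induced by the lines share a monotone basis. For planar $C^2$ limits of positive curvature, one integral gives matching upper and lower bounds on the worst-case number of rounds. Let $\kappa$ bound the voltage deviations, in units of the smallest rated line drop. Over networks of arbitrary size, RMS limits need exactly $\lceil\kappa^2\rceil$ rounds to reach the flat profile in the worst case. Non-circular elliptic limits need $\Theta(\kappa^2)$ rounds with one impedance angle, need $e^{\Theta(\kappa)}$ with two, and can deadlock with three. Box limits can deadlock a ring of eight lines with two arbitrarily close impedance angles.

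## I. Introduction

Decentralised operation of an electric network requires prosumers to respect limits that none of them controls alone. A line current depends on the voltages at both ends, so its rating couples two local control problems. Baldivieso Monasterios *et al.* [1] handle this coupling with *slices*: each node optimises over the voltages that are admissible when its neighbours' predictions are held fixed. They allow general convex current limits, use a box in their example, and study recursive feasibility. A feasible slice may, however, be a single point. If this happens at every node, no price or forecast can change the operating point.

Several methods preserve coupled constraints in a similar way. In [2], the agents update their plans in turn. In [3], simultaneous proposals are averaged, and coupled constraints can stop the iteration at a suboptimal point. The consistency constraints of [4] and the contracts of [5] allow parallel updates by giving each agent a safe local set. These works concern feasibility, stability or descent of a given cost. They do not determine which operating points can be reached when every update is allowed, including those that increase the cost.

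The closest quantitative results concern a single Euclidean norm. For robots with limited visibility [6], the authors of [7] gather a swarm of diameter $\Delta$ in $O(\Delta^2)$ rounds. They prove a matching lower bound for protocols that stay in local convex hulls. The same quadratic scale appears in the games of Spencer [8] and of Kohn and Serfaty [9]. Frozen configurations are also familiar in the reconfiguration of graph homomorphisms [10].

An AC network has an additional feature. Each impedance rotates the current limit of its line, so one type of limit produces several norms on the same network. To our knowledge, the effect of this on reachability has not been studied. For the model of Section II, the contributions are:

- A necessary and sufficient condition for freedom from deadlock, for smooth, strictly convex limits in any dimension (Theorem 1).
- Upper and lower bounds on the worst-case number of rounds, for planar $C^2$ limits of positive curvature (Theorem 2). They match up to constant factors in the value and in $\kappa$. For finite analytic families, they give the complete list of growth rates (Corollary 1).
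- The results for particular limits in the table below (Section V). We also show that the disc is the only symmetric convex limit that is free of deadlock for arbitrary impedance angles.

| Current limit | One impedance angle | Two angles | Three or more |
|---|---|---|---|
| Disc (RMS) | $\lceil\kappa^2\rceil$ | $\lceil\kappa^2\rceil$ | $\lceil\kappa^2\rceil$ |
| Square (box) | $\lceil\kappa\rceil$ | deadlock | deadlock |
| Non-circular ellipse | $\Theta(\kappa^2)$ | $e^{\Theta(\kappa)}$ | deadlock |

The entries are worst cases over networks of all sizes. Angles are counted modulo $\pi/2$ for the square and modulo $\pi$ for the ellipse.

***Notation:*** The Euclidean norm is $|\cdot|$ and its closed unit ball is $\mathbb B$. A *PC-set* is a compact convex set with the origin in its interior. A PC-set $K=-K$ is the unit ball of a norm $\|\cdot\|_K$, whose gradient at $z$ is written $\nabla_K(z)$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\omega(\theta)=(\cos\theta,\sin\theta)$. The rotation through $\pi/2$ is $\mathbb J_2$.

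## II. Physical layer

Consider a finite connected graph whose nodes are the utility grid $0$ and a nonempty set $\mathcal V_I$ of prosumers. Voltage phasors are measured relative to the grid voltage. A line $e=(i,j)$ has impedance $Z_e\ne0$, and its current $(v_i-v_j)/Z_e$ must lie in a set $\mathbb I_e$.

**Assumption 1 (Network).** The grid connection is ideal, so $v_0=0$. Each $\mathbb I_e$ is a symmetric PC-set. Prosumer voltages are restricted only by the line limits.

This isolates the coupled constraints of [1]. Converter, battery and local voltage limits can only remove updates. They therefore preserve our lower bounds whenever they admit the initial profile. Our upper bounds do not account for converter or battery limits; local voltage limits are discussed after Theorem 2.

Write $Z_e\mathbb I_e=c_eK_e$, where $K_e$ has inradius one. We call $K_e$ the *shape* of the line and $c_e$ its *rating*, and we choose the voltage unit so that all $c_e\ge1$. With $\|\cdot\|_e=\|\cdot\|_{K_e}\le|\cdot|$, a profile $v=(v_i)$ is *admissible* if

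$$\|v_i-v_j\|_e\le c_e\qquad\text{for every line }e=(i,j).\tag{1}$$

A line is *saturated* if equality holds. The *radius* of $v$ is $\max_i|v_i|$, and $v=0$ is the *flat profile*. If all $\mathbb I_e$ are positive multiples of one set, the shapes are its rotations through the impedance angles $\arg Z_e$.

In our examples, connectivity is ensured where necessary by tying prosumers to the grid with lines of large rating. We allow parallel lines for convenience. They can be removed from the examples by taking sufficiently many cyclically indexed copies of each prosumer, all at the same voltage. The $r$th line between two prosumers then joins copy $a$ of the first to copy $a+r$ of the second.

## III. Slice framework

### A. Rounds and control objective

The slice of node $i$ at an admissible profile $v$ is

$$\mathbb S_i(v)=\{x:\ \|x-v_j\|_e\le c_e\text{ for every line }e=(i,j)\}.$$

**Definition 1 (Round).** A *round* is a transition $v\to v^+$ between admissible profiles with $v_i^+\in\mathbb S_i(v)$ for all $i\in\mathcal V_I$. A profile is *frozen*, or deadlocked, if $\mathbb S_i(v)=\{v_i\}$ for all $i\in\mathcal V_I$.

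In the controller of [1], revising a predicted profile is a round whenever the old and new profiles are admissible. The same holds for any scheme whose local sets contain the previous plan and have an admissible product, as the contracts of [5] do.

Suppose such a controller starts from a plan that is constant along the horizon, and only shifts or repeats entries between revisions. After $k$ exchanges, every entry is within $k$ rounds of the initial profile. Lower bounds on rounds then apply for every cost, forecast and horizon.

Let $T(v)$ be the least number of rounds from $v$ to the flat profile, possibly infinite. For a family $\mathcal K$ of shapes, our objective is to determine

$$T_{\mathcal K}(\kappa)=\sup T(v),$$

where the supremum is over all networks with shapes in $\mathcal K$ and all admissible profiles of radius at most $\kappa$.

### B. Basic properties

We say that node $i$ is *held* by a set of neighbours if its lines to those neighbours already force $x=v_i$ in the definition of the slice.

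**Lemma 1.**

1. The reverse of a round is a round. A convex combination of rounds is a round.
2. If $\hat v_0=0$ and $\hat v_i\in\mathbb S_i(v)$ for all prosumers, then $v\to(v+\hat v)/2$ is a round.
3. If $i$ is initially held by nodes that do not move in the first $k$ rounds, then $i$ does not move in the first $k+1$ rounds.

*Proof.* A round requires $v_i-v_j$, $v_i^+-v_j$, $v_i-v_j^+$ and $v_i^+-v_j^+$ to lie in $c_eK_e$. These conditions are convex and symmetric in $(v,v^+)$, which gives 1. Statement 2 follows from convexity of the slices and the identity

$$v_i^+-v_j^+=\tfrac12(\hat v_i-v_j)+\tfrac12(v_i-\hat v_j).\tag{2}$$

Statement 3 is immediate from the definitions. ∎

The half step in statement 2 is the averaging device of [3] and [6]. By statement 1, any two admissible profiles of radius at most $\kappa$ are within $2T_{\mathcal K}(\kappa)$ rounds of each other. A frozen profile can be neither left nor reached.

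A profile has *margin* $\varepsilon$ if $\|v_i-v_j\|_e\le(1-\varepsilon)c_e$ on every line.

**Lemma 2.** If $v$ has radius at most $\kappa$ and margin $\varepsilon\in(0,1/2]$, then

$$T(v)\le\lceil(1+2\kappa)\ln(1/\varepsilon)\rceil .$$

This can be achieved with every voltage moving along its segment to the origin.

*Proof.* The profile $w=v/(1-\varepsilon)$ is admissible and has radius at most $2\kappa$. Put $\varepsilon_k=\min\{1,\varepsilon(1+\frac1{2\kappa})^k\}$ and $v(k)=(1-\varepsilon_k)w$. Each $v(k)$ is admissible, and

$$\|v_i(k+1)-v_j(k)\|_e\le(1-\varepsilon_k)c_e+2\kappa(\varepsilon_{k+1}-\varepsilon_k)\le c_e .$$

The bound follows from $\ln(1+\frac1{2\kappa})\ge1/(1+2\kappa)$. ∎

The difficulty therefore lies at or near saturation, which is where a congested network operates.

## IV. Convergence analysis

We first decide when $T(v)$ is always finite, and then determine how large it can be.

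### A. Freedom from deadlock

In this subsection voltages lie in $\mathbb R^d$, which also covers multiphase lines. Lemmas 1 and 2 hold unchanged.

**Definition 2 (Monotone basis [11]).** Let $b_1,\dots,b_d$ be a basis, and let $P_k$ be the projection that keeps the first $k$ coordinates. The basis is *monotone* for $K$ if $\|P_kz\|_K\le\|z\|_K$ for all $k$ and $z$.

If $P$ is a projection of norm at most one for a strictly convex norm, then

$$\|Pz\|<\|z\|\quad\text{whenever }Pz\ne z.\tag{3}$$

Otherwise $w=(z+Pz)/2$ would satisfy $\|w\|<\|z\|=\|Pw\|$.

**Theorem 1 (Deadlock criterion).** Let $\mathcal K$ be a family of strictly convex shapes in $\mathbb R^d$ whose norms are $C^1$ away from the origin. The following are equivalent.

- (a) On every network with shapes in $\mathcal K$, any two admissible profiles are joined by finitely many rounds.
- (b) No such network has a frozen profile.
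- (c) Some basis is monotone for every $K\in\mathcal K$.

*Proof.* A frozen profile is not flat, so (a) implies (b).

*(c) implies (a).* Call $z\ne0$ positive if its last nonzero coordinate $z_k$ is positive. This defines a total order on $\mathbb R^d$. For such a $z$ and $l>k$, we have $P_k(z+tb_l)=z$ for all $t$, so $\langle\nabla_K(z),b_l\rangle=0$. Convexity and (3) give

$$\|z\|_K>\|z-z_kb_k\|_K\ge\|z\|_K-z_k\langle\nabla_K(z),b_k\rangle,$$

so $\langle\nabla_K(z),b_k\rangle>0$. Hence $u=\sum_l\eta^{d-l}b_l$ satisfies $\langle\nabla_K(z),u\rangle>0$ for all small $\eta>0$.

Suppose some line is saturated. Among the endpoints of saturated lines, the largest and smallest voltages differ, so one of them is nonzero. Replacing $v$ by $-v$ if necessary, assume it is the largest, $v_i$. Then $i$ is a prosumer, and $v_i-v_j$ is positive on every saturated line at $i$.

Choose $\eta$ to suit these finitely many lines. A small move of $v_i$ along $-u$ is a round that unsaturates them and saturates no other line. Repetition gives a profile with positive margin. Lemma 2 and reversibility now give (a).

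*(b) implies (c).* Profiles and ratings can be scaled together, so the normalisations of Section II play no part here. We use induction on $d$, the case $d=1$ being trivial.

Suppose that for every $x\in\mathbb B$ and unit vector $u$ there are $y\in\mathbb B\setminus\{x\}$ and $K\in\mathcal K$ with

$$\langle\nabla_K(x-y),u\rangle>0.\tag{4}$$

This condition is open in $(x,u)$, so by compactness finitely many points $y$ and shapes $K$ suffice. Place a prosumer at each of these points, and join each pair by a saturated line of each of these shapes. By (4) and convexity, every displacement of a prosumer violates some line limit. The profile is frozen, contrary to (b).

Thus, for some $(x,u)$, inequality (4) fails for all $y$ and $K$. The positive multiples of the vectors $x-y$ cover an open half-space; let $H$ be its boundary hyperplane. Since $\nabla_K$ is continuous, odd and invariant under positive scaling,

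$$\langle\nabla_K(z),u\rangle=0\qquad\text{for all }z\in H\setminus\{0\},\ K\in\mathcal K .$$

We have $u\notin H$ because $\langle\nabla_K(u),u\rangle=\|u\|_K>0$. By convexity, the projection $P$ onto $H$ along $u$ has norm one for every $K$.

We claim that a frozen profile $v$ for the sections $K\cap H$ is also frozen in $\mathbb R^d$. If $w\in\mathbb S_i(v)$, then $Pw\in\mathbb S_i(v)\cap H$, so $Pw=v_i$. Node $i$ has a saturated line $e=(i,j)$, on which

$$\|w-v_j\|_e\le c_e=\|P(w-v_j)\|_e .$$

By (3), $w\in H$, so $w=v_i$. This proves the claim.

The sections therefore satisfy (b), and by induction they have a common monotone basis. Appending $b_d=u$ gives (c). ∎

In the plane, let $\nu_K(\theta)\in(\theta-\pi/2,\theta+\pi/2)$ be the angle of $\nabla_K(\omega(\theta))$. Define the *spread* of the normals by

$$D=\nu^+-\nu^-,\qquad \nu^+=\sup_{K\in\mathcal K}\nu_K,\qquad \nu^-=\inf_{K\in\mathcal K}\nu_K .$$

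Condition (c) says that in some direction $b_1$, all the boundaries have tangents parallel to one vector $b_2$. So deadlock is impossible exactly when $D$ has a zero. Two shapes always pass this test, because their gradients are parallel where the ratio of their norms is largest.

### B. Number of rounds

**Assumption 2 (Regular shapes).** The family $\mathcal K$ is planar. It is either finite or consists of the rotations of one shape through a compact set of angles. All boundaries are $C^2$ with positive curvature.

Under this assumption the extrema defining $\nu^\pm$ are attained. There is also a constant $\Lambda\ge2$ such that, for all $K\in\mathcal K$,

$$\|z\|_K\ge|z|/\Lambda,\qquad 1/\Lambda\le\nu_K'\le\Lambda,\qquad \big|\nabla^2\|z\|_K\big|\le\Lambda/|z|.\tag{5}$$

Euler's identity gives $|\nabla_K(\omega(\theta))|\cos(\nu_K(\theta)-\theta)\ge1/\Lambda$. Both factors are at most one, so

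$$|\nabla_K|\ge1/\Lambda,\qquad\cos(\nu_K(\theta)-\theta)\ge1/\Lambda,\qquad D\le\pi-2/\Lambda.\tag{6}$$

The difference quotients of $\nu^\pm$ lie in $[1/\Lambda,\Lambda]$, and $\nu_K(\theta+\pi)=\nu_K(\theta)+\pi$. Hence $D$ is $\Lambda$-Lipschitz and $\pi$-periodic. For $0<\lambda\le1$, put

$$q(\theta)=\lambda+D(\theta),\qquad W(\lambda)=\int_0^\pi\frac{d\theta}{q(\theta)},$$

and note that $1/2\le W(\lambda)\le\pi/\lambda$.

The idea behind both bounds is the following. A convex front enclosing the voltages can advance by about $\lambda$ per round where its curvature is about $q(\theta)$, with $\theta$ its tangent direction. Such a front has length about $W(\lambda)$. We first construct it, using the constants

$$G=33\Lambda^3,\qquad B=4\Lambda G,\qquad A=8(2B+\Lambda B^2).$$

**Lemma 3.** Suppose Assumption 2 holds, $\kappa\ge1$ and $W(\lambda)\ge64A\Lambda\kappa$. After a rotation of the axes, there is a $C^2$ function $g:\mathbb R\to\mathbb R$ with $g(0)=g'(0)=0$ and $0<g''\le5A$, such that $|g'(s)|\le1$ for $|s|\le8\Lambda\kappa$. For $|s|\le7\Lambda\kappa$, the tangent and chord angles

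$$\theta_0=\arctan g'(s),\qquad\theta_1=\arctan\big(8[g(s+\tfrac18)-g(s)]\big)$$

satisfy

$$\nu^-(\theta_1)-\nu^+(\theta_0)\ge2G\lambda.\tag{7}$$

*Proof.* Some interval of length $\pi/4$ carries at least a quarter of the integral $W$. Split it into two intervals of equal integral, and rotate the splitting direction to $\theta=0$. The integrals of $1/q$ over $[-\pi/4,0]$ and $[0,\pi/4]$ are then at least $W/8$.

Put $Q(w)=q(\arctan w)$, which is bounded and $\Lambda$-Lipschitz. Solve $w'=AQ(w)$ with $w(0)=0$, and let $g(s)=\int_0^sw$. The slope $w$ needs a distance of at least $W/(8A)\ge8\Lambda\kappa$ to reach $\pm1$. It remains to prove (7).

Write $w_0=\tan\theta_0$, $w_1=\tan\theta_1$ and $\Delta=w_1-w_0$. Let $Q_*=q(\theta_*)$ be the minimum of $q$ on $[\theta_0,\theta_1]$. Since $w_1$ is the mean of $w$ on $I=[s,s+\frac18]$,

$$\int_I(w-w_1)_+=\int_I(w_1-w)_+=\int_{w_0}^{w_1}\frac{w_1-\xi}{AQ(\xi)}\,d\xi\le\frac{\Delta^2}{2AQ_*}.$$

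On $I$ we have $w'\ge AQ_*-A\Lambda(w-w_1)_+$. Therefore

$$\Delta=\int_0^{1/8}(1-8t)\,w'(s+t)\,dt\ge\frac{AQ_*}{16}-\frac{\Lambda\Delta^2}{2Q_*}.$$

So $X=\Delta/Q_*$ satisfies $2X+\Lambda X^2\ge A/8=2B+\Lambda B^2$, and hence $X\ge B$. As $|w_0|,|w_1|\le1$, it follows that $\theta_1-\theta_0\ge BQ_*/2$. Comparing both normals with those at $\theta_*$ gives

$$\nu^-(\theta_1)-\nu^+(\theta_0)\ge\frac{\theta_1-\theta_0}{\Lambda}-D(\theta_*)\ge2GQ_*-D(\theta_*)\ge2G\lambda.\qquad∎$$

For $x=(s,t)$, define the convex potential $\Phi(x)=g(s)-t$. A node near the highest level of $\Phi$ can descend and relieve all its lines at once.

**Lemma 4.** In the setting of Lemma 3, suppose $\lambda\le1/(40A\Lambda^2)$. Let $|x|\le7\Lambda\kappa$ and $M-\lambda<\Phi(x)\le M$. Then there is $\hat x$ with $|\hat x-x|=4\Lambda\lambda$ and $\Phi(\hat x)\le M-2\lambda$ such that

$$\|y-\hat x\|_K\le\max\{\|y-x\|_K,1\}-\lambda^2\tag{8}$$

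whenever $K\in\mathcal K$ and $\Phi(y)\le M$.

*Proof.* Take $\theta_0,\theta_1$ at the abscissa $s$ of $x$, and set

$$\psi=\nu^+(\theta_0)+\pi/2+G\lambda,\qquad h=4\Lambda\lambda,\qquad\hat x=x+h\,\omega(\psi).$$

The bound on $\lambda$ gives $h\le1/4$ and $G\lambda\le1/(4\Lambda)$. Since $\nabla\Phi(x)=-\omega(\theta_0+\pi/2)/\cos\theta_0$, (6) gives

$$\langle\nabla\Phi(x),\omega(\psi)\rangle\le-(1/\Lambda-G\lambda)\le-3/(4\Lambda).$$

Thus $\Phi(\hat x)\le M-3\lambda+\frac52Ah^2\le M-2\lambda$.

If $|y-x|<1/2$, then $\|y-\hat x\|_K\le3/4$ and (8) holds. Otherwise write $y-x=(a,b)$. From $\Phi(y)<\Phi(x)+\lambda$ we get $b>g(s+a)-g(s)-\lambda$. There are three cases.

- If $a\ge1/8$, convexity gives $b/a\ge\tan\theta_1-8\lambda$.
- If $a\le-1/8$, convexity gives $b/a\le\tan\theta_0+8\lambda$.
- If $|a|<1/8$, then $|b|>3/8$ and $b>-1/8-\lambda$, so $b>|a|$.

Since $|\theta_0|,|\theta_1|\le\pi/4$, in each case $y-x$ has an argument in $[\theta_1-8\lambda,\ \pi+\theta_0+8\lambda]$. By (5), the angle of $\nabla_K(y-x)$ then lies in

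$$[\nu^-(\theta_1)-8\Lambda\lambda,\ \pi+\nu^+(\theta_0)+8\Lambda\lambda].$$

By (7) and $G\ge16\Lambda$, this angle is within $\pi/2-G\lambda/2$ of $\psi$. Hence

$$\langle\nabla_K(y-x),\omega(\psi)\rangle\ge\Lambda^{-1}\sin(G\lambda/2)\ge G\lambda/(4\Lambda).$$

The segment from $y-x$ to $y-\hat x$ stays at distance at least $1/4$ from the origin, so the Hessian on it is bounded by $4\Lambda$. Taylor's formula gives

$$\|y-\hat x\|_K\le\|y-x\|_K-G\lambda^2+32\Lambda^3\lambda^2=\|y-x\|_K-\lambda^2.\qquad∎$$

**Theorem 2 (Round complexity).** Suppose Assumptions 1 and 2 hold. There is a constant $C$, depending only on $\Lambda$, such that for all $\kappa\ge1$ and $0<\lambda\le1$:

1. If $W(\lambda)\ge C\kappa$, then $T_{\mathcal K}(\kappa)\le C\kappa/\lambda$.
2. If $W(\lambda)\le\kappa/C$, then $T_{\mathcal K}(\kappa)\ge\kappa/(4\lambda)$. This bound is witnessed by a network with at most $C(\kappa/\lambda)^2$ nodes and lines.

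*Proof of 1.* The hypothesis gives $\kappa\lambda\le\pi/C$, so Lemmas 3 and 4 apply when $C$ is large. Let $v$ be admissible with radius at most $\kappa$, and put $n=\lceil2\kappa/\lambda\rceil\le3\kappa/\lambda$. Initially $\Phi(v_i)\le2\kappa\le n\lambda$.

*Sweeping.* Perform one round for each level $M=n\lambda,(n-1)\lambda,\dots,\lambda$. In that round, every node whose voltage $x$ has $\Phi(x)>M-\lambda$ moves to $(x+\hat x)/2$, and the others stay. The grid never moves, because $\Phi(0)=0$.

By (8) and Lemma 1, each step is a round. Convexity of $\Phi$ gives $\Phi\le M-\lambda$ at all nodes afterwards. Each node travels at most $2\Lambda\lambda n\le6\Lambda\kappa$ in total, so the radius stays at most $7\Lambda\kappa$, as Lemma 4 requires. By (2) and (8), just after a node moves, each of its lines has slack at least $\lambda^2/2$ in (1).

Every node with $\Phi(v_i)>0$ moves at some time. Construct a second sweep, also starting from $v$, with the potential $\Phi(-x)$. This is legitimate because the shapes are symmetric. For $x=(s,t)\ne0$, at least one of $\Phi(\pm x)$ is positive: their sum is positive if $s\ne0$, and they equal $\mp t$ if $s=0$. So every node with nonzero voltage moves in one of the two sweeps. Nodes that start at zero never move.

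*Averaging.* Stop each sweep after $k=1,\dots,n$ rounds, and pad it to length $n$ with idle rounds. By Lemma 1, the average of these $2n$ sequences is a sequence of $n$ rounds starting from $v$. Its final profile $\bar v$ satisfies, on every line,

$$\|\bar v_i-\bar v_j\|_e\le\min\{c_e-\lambda^2/(4n),\ 14\Lambda\kappa\}.$$

Use the first bound when $c_e\le28\Lambda\kappa$ and the second otherwise. Then $\bar v$ has margin $\lambda^3/(336\Lambda\kappa^2)$, which is at least $\lambda^5$ for large $C$. By Lemma 2,

$$T(v)\le n+\lceil5(1+14\Lambda\kappa)\ln(1/\lambda)\rceil\le C\kappa/\lambda .$$

*Proof of 2.* We build a network in which each inner node is held by nodes that lie only slightly farther from a fixed convex body. Put $\ell=2\Lambda$ and $\eta=\lambda/(8\Lambda^2)$. For large $C$, the hypothesis gives $\kappa\ge8\ell$ and $\ell^2W\le\kappa/2$.

*The body.* Consider the curve with $\gamma'(\theta)=2\ell^2\omega(\theta)/q(\theta)$. Since $q$ is $\pi$-periodic, the curve closes and bounds a centrally symmetric convex body $\Omega$. Centre it at the origin. Its half-perimeter is $2\ell^2W$, so $\Omega\subset(\kappa/2)\mathbb B$. Write $\delta(x)$ for the distance from $x$ to $\Omega$.

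The curvature is $q/(2\ell^2)$. Its logarithm is $\Lambda/(2\ell^2)$-Lipschitz in arclength, so the curvature changes by a factor less than two along an arc of length $\ell$. Taylor's formula therefore gives

$$\delta\big(\gamma(\theta)+t\,\omega(\theta)\big)\le q(\theta)/2\qquad(|t|\le\ell).\tag{9}$$

*Four neighbours.* Let $x\in\eta\mathbb Z^2$. If $\delta(x)\ge\ell$, choose $\theta$ so that $\gamma(\theta)$ is the point of $\Omega$ nearest to $x$. Otherwise take $\theta=0$. Put $\beta=D(\theta)/\ell\le\pi/4$, and consider the two points

$$x+\ell\,\omega(\theta+\beta),\qquad x-\ell\,\omega(\theta-\beta).\tag{10}$$

Suppose $\delta(x)\ge\ell$. Each of these points is displaced from $x$ by $\ell\cos\beta$ tangentially and by $\ell\sin\beta\ge D(\theta)/2$ towards $\Omega$. By (9), its distance from $\Omega$ is at most

$$\delta(x)-D(\theta)/2+q(\theta)/2=\delta(x)+\lambda/2 .$$

Rotate each point in (10) about $x$ through $-\eta$ and through $+\eta$, and round the four results to nearest lattice points. Rounding changes a direction by less than $\eta$. Each resulting point $y$ is within $(\ell+1)\eta\le\lambda/2$ of a point in (10). Whether or not $\delta(x)\ge\ell$, we obtain

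$$\delta^*(y)\le\delta^*(x)+\lambda,\qquad\text{where }\delta^*=\max\{\delta,2\ell\}.\tag{11}$$

Let $K^\pm$ attain $\nu^\pm(\theta)$. Join $x$ to the four points by saturated lines, with shape $K^-$ for the rotations through $-\eta$ and $K^+$ for the others. All ratings are at least one, by (5) and $|y-x|\ge\Lambda$.

*These neighbours hold $x$.* Let $\mu=(\nu^-(\theta)+\nu^+(\theta))/2$. Since $\Lambda\beta=D(\theta)/2$,

$$\nu_{K^-}(\phi)\le\mu\le\nu_{K^+}(\phi)\qquad\text{for }\phi=\theta\pm\beta .$$

The rotations and rounding preserve these inequalities. They leave a gap of at most $D(\phi)+4\Lambda\eta$ between the two normals, which is less than $\pi$ by (6). Hence $\omega(\mu)$ is a nonnegative combination of the gradients $\nabla_{K^\pm}(y-x)$ of the first pair of lines, and $-\omega(\mu)$ is such a combination for the second pair.

By strict convexity, a displacement $u\ne0$ of $x$ that respects one of these lines has positive inner product with its gradient. Respecting all four would give both $\langle\omega(\mu),u\rangle>0$ and $\langle\omega(\mu),u\rangle<0$. So $x$ is held.

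*The network.* Place a prosumer at each lattice point with $\delta^*\le\kappa/2$. Give those with $\delta^*\le\kappa/2-\lambda$ their four lines, whose other ends exist by (11). The profile has radius at most $\kappa$, and the network has size $O(\kappa^2/\eta^2)$.

By (11), Lemma 1 and induction on $k$, a node with $\delta^*\le\kappa/2-k\lambda$ does not move in the first $k$ rounds. The node at $(\eta,0)$ has $\delta^*=2\ell$ and must move before the profile is flat. Thus $T(v)>(\kappa/2-2\ell)/\lambda\ge\kappa/(4\lambda)$. ∎

Local voltage limits can be included in the upper bound if they are initially inactive. Suppose each convex limit $\mathbb V_i$ contains $0$ and $v_i+\xi\kappa\mathbb B$, where $0<\xi\le1$. Combine the sequence constructed above, with weight $\varepsilon=\xi/(8\Lambda)$, with the constant sequence. The result respects every $\mathbb V_i$ and ends at $(1-\varepsilon)v$. Lemma 2 then finishes in $O(\kappa\ln(2/\xi))$ further rounds.

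**Corollary 1 (Growth rates).** Let $\mathcal K$ be a finite family of planar shapes with real-analytic boundaries of positive curvature. If $D$ has zeros but does not vanish identically, let $p$ be their largest order. As $\kappa\to\infty$,

$$T_{\mathcal K}(\kappa)=\begin{cases}\infty&\text{if $D$ has no zero},\\ e^{\Theta(\kappa)}&\text{if }p=1,\\ \Theta\big(\kappa^{2+1/(p-1)}\big)&\text{if }p\ge2,\\ \Theta(\kappa^2)&\text{if }D\equiv0.\end{cases}$$

Every integer $p\ge1$ occurs for some pair of shapes.

*Proof.* The first case is Theorem 1. In the last case $W=\pi/\lambda$, and Theorem 2 applies.

In the other cases, $D$ is the maximum of finitely many absolute values of analytic functions. It has finitely many zeros modulo $\pi$, and near each it is comparable to an integer power of the distance to that zero. As $\lambda\to0$, it follows that $W=\Theta(\ln(1/\lambda))$ if $p=1$, and $W=\Theta(\lambda^{1/p-1})$ if $p\ge2$. Theorem 2 gives the stated rates.

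For the last assertion, take the disc and a multiple of the unit ball of $|z|\exp(\epsilon\sin^{p+1}2\theta)$, where $\theta=\arg z$. For small $\epsilon>0$ this ball has positive curvature, and

$$D(\theta)=\big|\arctan\big(2\epsilon(p+1)\sin^p2\theta\,\cos2\theta\big)\big|.\qquad∎$$

## V. Evaluation for particular line limits

### A. RMS limits

An RMS limit is a disc, which no impedance angle changes. Here the worst case can be found exactly. The lower bound below uses the perpendicular-step strategy of [8], [9].

**Theorem 3.** Suppose Assumption 1 holds.

1. $T_{\{\mathbb B\}}(\kappa)=\lceil\kappa^2\rceil$ for every $\kappa>0$. The upper bound also holds under arbitrary convex local voltage limits that contain the grid voltage.
2. If $\mathcal K$ consists of all rotations of any other planar shape, then some network has a frozen profile.

*Proof.* 1. Put $\rho_k^2=\max\{\kappa^2-k,0\}$. In round $k+1$, project each voltage onto $\rho_{k+1}\mathbb B$. This map is nonexpansive and moves voltages towards the origin, so it preserves admissibility and local limits.

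Suppose $x$ moves to $p=\rho_{k+1}u$, where $u=x/|x|$, and let $y\in\rho_k\mathbb B$ be a neighbour's old voltage. If $\langle y,u\rangle\le\rho_{k+1}$, then $|p-y|\le|x-y|$. Otherwise

$$|p-y|^2=|y|^2-2\rho_{k+1}\langle y,u\rangle+\rho_{k+1}^2\le\rho_k^2-\rho_{k+1}^2\le1 .$$

So $p$ lies in the slice, and $\lceil\kappa^2\rceil$ rounds suffice.

Conversely, let $h=\lceil\kappa^2\rceil-1$, and take a binary tree of depth $h$ with unit ratings. Give its root a voltage of squared modulus $\kappa^2-h\in(0,1]$, and join the root to the grid. Place the children of a node at $x$ at $x\pm\mathbb J_2x/|x|$. Squared moduli increase by one per level, so the radius is $\kappa$.

Each internal node is held by its children, because their unit discs are tangent at its voltage. By Lemma 1, the root cannot move before round $h+1$.

2\. The radial function of the shape is Lipschitz, periodic and nonconstant, so its derivative takes both signs. There are therefore boundary points whose outward normals make angles $\alpha_1<0<\alpha_2$ with their radius vectors, where $|\alpha_1|,|\alpha_2|<\pi/2$.

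Place prosumers at the vertices of a large regular $n$-gon with $2\pi/n<\alpha_2-\alpha_1$. On the side of direction $\theta$, use two saturated lines, rotated so that their normals have angles $\theta+\alpha_1$ and $\theta+\alpha_2$.

A displacement $u$ of the vertex at the end of this side must satisfy $\langle\omega(\phi),u\rangle\le0$ for all $\phi\in[\theta+\alpha_1,\theta+\alpha_2]$. The next side imposes the opposite inequality on the same interval shifted by $2\pi/n$. The two intervals have overlapping interiors, so $u=0$. ∎

If the limit is invariant under a quarter turn, the resistive and inductive angles in $[0,\pi/2)$ already give all its rotations.

### B. Box and polygonal limits

Polygonal limits keep the line constraints linear. Their behaviour changes abruptly when a second impedance angle is introduced.

**Theorem 4.** Suppose Assumption 1 holds.

1. For a single square shape, $T_{\mathcal K}(\kappa)=\lceil\kappa\rceil$.
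2. Let $\mathcal K$ consist of a regular $2m$-gon, $m\ge2$, and its rotation through $\varphi\in(0,\pi/m)$. Put $\sigma=\sin\big(\frac12\min\{\varphi,\pi/m-\varphi\}\big)$. For every positive multiple $n$ of $4m$, some ring of $n$ lines of unit rating has a frozen profile $v^*$ of radius at most $n$, and
$$T\big((1-\varepsilon)v^*\big)\ge\frac{\sigma^2n}{6\pi}\ln\frac1\varepsilon\qquad(0<\varepsilon<1).$$

*Proof.* 1. Align the axes with the square. In round $k$, clip each coordinate to modulus at most $\max\{\kappa-k,0\}$. Clipping is nonexpansive. A clipped coordinate either approaches a neighbour's old coordinate or ends within one of it, so each step is a round.

Conversely, join two prosumers at $(\kappa,0)$ by a line of unit rating. The smaller of their first coordinates falls by at most one per round.

2\. List the $4m$ vertices of the two polygons in angular order, repeating each $n/(4m)$ times, as $z_1,\dots,z_n$. They sum to zero. Let line $e$ join nodes $e-1$ and $e$ modulo $n$, with shape $K_e$ the polygon of which $z_e$ is a vertex. Put $v_e^*=z_1+\dots+z_e$. Since $|z_e|\le\sqrt2$, the radius is at most $n$.

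Let $f_e=\omega(\theta_0+2\pi e/n)$, where $\theta_0$ bisects the directions of $z_n$ and $z_1$. The bisectors of consecutive distinct vertices are equally spaced. So $f_e$ makes an angle of at most $\frac12\max\{\varphi,\pi/m-\varphi\}$ with both $z_e$ and $z_{e+1}$. Each polygon has interior angles $\pi-\pi/m$, and therefore

$$\langle f_e,z_l-y\rangle\ge\sigma|z_l-y|\qquad(y\in K_l,\ l\in\{e,e+1\}).\tag{12}$$

For an admissible $v$, define

$$r_e=z_e-(v_e-v_{e-1}),\qquad S(v)=\sum_e\langle f_e,r_e\rangle\ge\sigma\sum_e|r_e| .$$

If $v_e+u_e\in\mathbb S_e(v)$, applying (12) to both lines at node $e$ gives

$$\sigma|r_e-u_e|\le\langle f_e,r_e-u_e\rangle+\langle f_e,r_{e+1}+u_e\rangle\le|r_e|+|r_{e+1}| .$$

At $v^*$ all $r_e$ vanish, so $v^*$ is frozen. For a general round $v^+=v+u$, summing gives $\sum_e|u_e|\le3S(v)/\sigma^2$. Hence

$$S(v^+)-S(v)=\sum_e\langle f_{e+1}-f_e,u_e\rangle\le\frac{6\pi}{\sigma^2n}S(v).$$

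Since $S((1-\varepsilon)v^*)=\varepsilon S(0)$ and $S(0)>0$, the bound follows. ∎

For these families, Lemma 2 is thus sharp for large $\kappa$: the worst case with margin $\varepsilon\le1/2$ is $\Theta(\kappa\ln(1/\varepsilon))$. The profile $v^*$ is also the unique minimiser of the affine function $S$ on the admissible polytope. It is therefore the optimum for an open set of linear costs, although no sequence of rounds from another profile reaches it.

For the box limit used in [1], the ring has eight lines. The test topology of [1] contains such a ring, namely $0,1,3,8,5,4,9,2$. With suitable impedances and box ratings on these lines, its seven prosumers can be frozen whatever the remaining nodes do.

### C. Elliptic limits

**Corollary 2.** Let $\mathcal K$ consist of $r$ distinct rotations of a non-circular ellipse. As $\kappa\to\infty$, $T_{\mathcal K}(\kappa)$ is $\Theta(\kappa^2)$ if $r=1$, is $e^{\Theta(\kappa)}$ if $r=2$, and is infinite if $r\ge3$.

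*Proof.* The squared norms are $z^\top Q_kz$, with normals $Q_kz$, where

$$Q_k=aI+b\begin{bmatrix}\cos2\varphi_k&\sin2\varphi_k\\ \sin2\varphi_k&-\cos2\varphi_k\end{bmatrix},\qquad a>b>0 .$$

If $r=1$, then $D\equiv0$.

If $r=2$, the two matrices are positive definite and not proportional, so $Q_1^{-1}Q_2$ has distinct real eigenvalues. Then $\det(Q_1z,Q_2z)$ is a product of two independent linear forms, and $p=1$.

If $r\ge3$, the $Q_k$ span the symmetric matrices, because three distinct points on a circle are affinely independent. So the vectors $Q_kz$ are not all parallel for any $z\ne0$, and $D$ has no zero.

Corollary 1 gives all three conclusions. ∎

## VI. Conclusions and future work

Slice-based updates can preserve feasibility and still leave admissible operating points unreachable. For smooth, strictly convex limits, a common monotone basis is exactly what prevents this on all networks. For regular planar limits, the spread of the normals determines the worst-case number of rounds. For design, RMS limits give a bound independent of topology and impedance angles, and replacing them by polygons can destroy that guarantee. A margin $\varepsilon$ at the initial and target profiles restores a bound of order $\kappa\ln(1/\varepsilon)$ for every shape.

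Our upper bounds use updates designed for the purpose, and we do not claim that a cost-minimising controller follows them. The exponential lower bound uses exponentially large networks. Bounds for a fixed topology, upper bounds under storage limits, and a deadlock criterion for general nonsmooth shapes remain open.
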